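# Agnostic Multi-Class Learning by Layered Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-class classifiers are often assembled from binary ones. Under label noise, the standard guarantee for this practice exceeds the best achievable error by a factor of $k-1$, where $k$ is the number of classes. We present a boosting algorithm with bounded weights, called "LayerBoost", that removes this dependence under arbitrary noise. Given an agnostic learner for comparisons between two classes, it loses a factor of $2-2/k$, and no black-box booster does better. If the learner can combine $D$ comparisons, the optimal factor is $1+\Theta(1/D^2)$, and we determine it exactly in the limit of many classes. For linear classifiers on $n$ Boolean features, a halfspace learner alone gives any factor $1+\zeta$, at a cost $n^{\Theta(1/\sqrt\zeta)}$ in accuracy. Finally, we obtain an algorithm that needs no oracle. It learns $k$-class linear classifiers on $d$ Gaussian features to error $\mathrm{opt}+\epsilon$, for each fixed $\epsilon$, in time polynomial in $d$ and quasi-polynomial in $k$.

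**Keywords** Boosting · Smoothing · Agnostic learning · Multi-class learning

## 1 Introduction

A popular way to learn many classes is to call a binary learner repeatedly. AdaBoost.OC (Schapire 1997) does so by changing both the example weights and the partition of the classes at every iteration. Jin and Zhang (2007) observed that it overfits noisy labels, and proposed MSmoothBoost, which derives bounded weights from the current class confidences. They also argued that resistance to noise should be designed for the multi-class problem as a whole. Their experiments support this view. Their bounds, however, do not compare the learned classifier with the best available one, so they leave open how much accuracy a reduction to binary learning must give up.

To make the question concrete, suppose that some linear classifier with $k$ classes has error $\mathrm{opt}$, and that we can find a nearly optimal halfspace for any weighted binary problem. Output codes do not immediately help, because a union of classes is usually far from a halfspace. One-against-one does produce halfspace problems. But a mislabeled example takes part in $k-1$ of them, and adding up their errors gives the bound $(k-1)\,\mathrm{opt}$. With ten classes and 20% noise, this says nothing.

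We answer the question with an algorithm called "LayerBoost". It arranges the classes into layers according to their current confidences, and compares each class with the others in its layers. We make no assumption on the noise, and prove the following.

- For any model that predicts the class with the largest score, a learner for pairwise comparisons yields error $(2-2/k)\,\mathrm{opt}+\epsilon$. This factor is optimal for black-box boosters, even for linear classifiers.
- A learner for conjunctions of $D$ comparisons yields the factors $2,\ 4/3,\ 6/5,\ 9/8,\dots$ for $D=1,2,3,4,\dots$. Each is optimal as $k$ grows.
- On Boolean features, a halfspace learner yields every factor above one. We determine the order of the exponent in the accuracy that this requires.
- On Gaussian features, error $\mathrm{opt}+\epsilon$ is attainable in time $d^{\mathrm{poly}(1/\epsilon)}\exp((\log k)^{\mathrm{poly}(1/\epsilon)})$. To our knowledge, all earlier bounds for this error are exponential in $k$.

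Section 2 discusses earlier work. Section 3 derives the algorithm and states its bounds, Sect. 4 treats linear classifiers, and Sect. 5 concludes. The remaining proofs are in the appendices.

## 2 Related Work

Multi-class methods either fit all the class scores jointly (Crammer and Singer 2001) or combine binary classifiers (Dietterich and Bakiri 1995; Allwein et al. 2000). Daniely et al. (2012) compared the expressive power of the two approaches for linear models. Mukherjee and Schapire (2013) characterized when multi-class boosting reaches zero training error. Regret reductions (Beygelzimer et al. 2009) allow noise and have constants independent of $k$, but they measure the binary classifiers against the Bayes rule. Our binary learner only has to compete with a fixed class, such as halfspaces.

The closest work in purpose is MSmoothBoost. We retain its use of normalized confidences and bounded weights; bounded weights also appear in (Servedio 2003). The analysis draws on agnostic boosting (Kalai and Kanade 2009), which Raman and Tewari (2022) extended to weak learners that are themselves multi-class. It also draws on the idea of fitting a label distribution that a family of tests cannot tell from the true one (Hébert-Johnson et al. 2018; Gopalan et al. 2023). Applied directly, that idea requires a learner for the region where one class beats all $k-1$ others. Our main observation is that a constant number of rivals suffices. The quadratic gain in $D$ has the same origin as in approximate inclusion–exclusion (Linial and Nisan 1990).

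Finally, noisy multi-class linear classification has recently been studied under distributional assumptions. For Gaussian inputs, polynomial regression (Kalai et al. 2008; Klivans et al. 2008) gives $\mathrm{opt}+\epsilon$ in time $d^{\mathrm{poly}(k/\epsilon)}$. Diakonikolas et al. (2025) obtain $O(\mathrm{opt})+\epsilon$ in time polynomial in $d$ and exponential in $\mathrm{poly}(k/\epsilon)$. Fully polynomial algorithms are known with weaker error guarantees (Diakonikolas et al. 2026a), including $\tilde O(k\,\mathrm{opt})+\epsilon$ for log-concave inputs (Diakonikolas et al. 2026b). For error $\mathrm{opt}+\epsilon$, statistical query algorithms need complexity $d^{\mathrm{poly}(1/\epsilon)}$ already when $k=2$ (Diakonikolas et al. 2021).

## 3 A Layered Boosting Algorithm for Multi-Class Learning

Examples $(x,y)$ come from an arbitrary distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$ and $k\ge2$. It may be the empirical distribution of a training set. We write $err(H)=\Pr(H(x)\ne y)$, and $[\cdot]$ for the indicator of a statement.

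Let $h(x)=\arg\max_u s_u(x)$ be an unknown reference classifier. Its scores order the classes at each $x$, with ties broken by index. For a class $u$ and a set $S\subseteq\mathcal Y\setminus\{u\}$ with $|S|\le D$, define

$$c_{u,S}(x)=[\,u\text{ is above every class of }S\text{ at }x\,].$$

When $D=1$, these are the pairwise comparisons and the constant 1.

A binary problem is given by a signed weight $w(x,y)$. The example $(x,y)$ receives label $[w>0]$ and weight $|w|$. A learner is *$\delta$-accurate* for a class $\mathcal C$ of $\{0,1\}$-valued functions if its normalized weighted error is within $\delta$ of the best in $\mathcal C$. Equivalently, its output $b$ satisfies

$$\mathbb E[wb]\ \ge\ \gamma\,\mathbb E[wc]-\delta\,\mathbb E|w|\qquad\text{for all }c\in\mathcal C \tag{1}$$

with $\gamma=1$. We also allow weak learners, which satisfy (1) with some $\gamma\in(0,1]$ and $b:\mathcal X\to[-1,1]$.

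To see why comparisons are useful, suppose that $m$ classes are equally frequent and that no comparison is correlated with the label. On average, a class then wins only half of its comparisons on its own examples. It wins all of them whenever $h$ is correct, so $h$ is correct at most half of the time. Hence guessing is within a factor of two of $h$. We now extend this argument to unequal confidences and to $D>1$.

Consider a set $L$ of $m$ classes. Let $R\in\{0,\dots,m-1\}$ be the *rank* of $u\in L$, that is, the number of classes of $L$ above $u$. The average of $c_{u,S}$ over the $j$-element subsets $S$ of $L\setminus\{u\}$ is

$$e_j(R)=\binom{m-1-R}{j}\Big/\binom{m-1}{j}.$$

A *$(\lambda,B)$-certificate of order $D$*, with $0\le\lambda<1$, specifies for each $m\le k$ a function $q_m=\sum_{j\le\min(D,m-1)}\beta_{m,j}e_j$ on $\{0,\dots,m-1\}$ such that

$$q_m\ge0,\qquad q_m(0)=1,\qquad \sum_{R=0}^{m-1}q_m(R)\le1+\lambda(m-1),\qquad \sum_j|\beta_{m,j}|\le B. \tag{2}$$

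Since $\sum_R e_j(R)=m/(j+1)$, the choice $q_m=e_{\min(D,m-1)}$ is a certificate with $B=1$ and $\lambda=1/(D+1)$. We call it the *simple certificate*. For $D=1$ it is also valid with $\lambda=(k-2)/(2k-2)$, which gives $1/(1-\lambda)=2-2/k$.

Let $\mu$ be a positive probability vector of class confidences, and let $a$ be its most confident class. Its *layers* are the sets $L_\tau=\{u:\mu_u>\tau\}$, of sizes $m_\tau$. At a fixed $x$, define

$$F_u=\frac1{\mu_u}\int_0^{\mu_u}q_{m_\tau}(\text{rank of }u\text{ in }L_\tau)\,d\tau .$$

The class $h(x)$ has rank zero in every layer that contains it. Therefore $F_u\ge[u=h(x)]$. Moreover, every rank occurs exactly once in a layer and $\int_0^\infty m_\tau\,d\tau=1$, so

$$\sum_u\mu_uF_u\le\int_0^{\mu_a}(1-\lambda+\lambda m_\tau)\,d\tau=(1-\lambda)\mu_a+\lambda .$$

Put $G_u=F_u-(1-\lambda)[u=a]$. Then $\sum_u\mu_uG_u\le\lambda$, and for every label $y$,

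$$(1-\lambda)[y\ne a]-[y\ne h(x)]\ \le\ G_y-\sum_u\mu_uG_u. \tag{3}$$

The right side is linear in the functions $c_{u,S}$. Indeed, $G_u=\sum_S\kappa_{u,S}(\mu)\,c_{u,S}(x)$, where

$$\kappa_{u,S}(\mu)=\frac1{\mu_u}\int_{\{0<\tau<\mu_u\,:\,S\subseteq L_\tau\}}\frac{\beta_{m_\tau,|S|}}{\binom{m_\tau-1}{|S|}}\,d\tau\ -\ (1-\lambda)[S=\emptyset,\ u=a]. \tag{4}$$

These coefficients do not depend on $h$, and each integral is a sum of at most $k$ terms. They satisfy $\sum_S|\kappa_{u,S}|\le B+1$. Define the weights

$$w_{u,S}=\kappa_{u,S}(\mu)\,\big([y=u]-\mu_u\big). \tag{5}$$

Then (3) gives

$$(1-\lambda)[y\ne a]-[y\ne h(x)]\le\sum_{u,S}w_{u,S}\,c_{u,S}(x),\qquad \sum_{u,S}|w_{u,S}|\le2(B+1). \tag{6}$$

Thus, whenever the current prediction is much worse than $h$, some of the binary problems are learnable. At the same time, the total weight of an example over all the problems is bounded independently of $k$. Figure 1 gives the resulting algorithm.

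---

Given: a $(\lambda,B)$-certificate of order $D$ and a number of iterations $T$

Set $\mu_1(u|x)=1/k$ and $\alpha=\sqrt{2\ln k/T}\,/(B+1)$

For $t=1,\dots,T$

1. Let $H_t(x)=\arg\max_u\mu_t(u|x)$.
2. For each $(u,S)$, form $w_{u,S}(x,y)$ from $\mu_t(\cdot|x)$ by (4) and (5).
3. Train a binary classifier $b_{u,S}$ on each of these problems.
4. Let $g_t(u,x)=\sum_S\kappa_{u,S}(\mu_t(\cdot|x))\,b_{u,S}(x)$.
5. Let $\mu_{t+1}(u|x)\propto\mu_t(u|x)\exp(\alpha g_t(u,x))$.

Output the $H_t$ with the smallest error.

---

**Fig. 1** The LayerBoost algorithm

An iteration makes at most $k^{D+1}$ calls. When the distribution is available only through examples, the binary problems are produced by rejection sampling and the output is chosen by validation.

### 3.1 Bounds for Classification Errors

**Theorem 1** *Suppose that in every iteration each $b_{u,S}$ satisfies (1) with $c=c_{u,S}$. Then*

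$$\frac1T\sum_{t=1}^T err(H_t)\le\frac1{1-\lambda}\left(err(h)+\frac{B+1}{\gamma}\Big(2\delta+\sqrt{\tfrac{2\ln k}{T}}\Big)\right). \tag{7}$$

*If some problems with $\mathbb E|w_{u,S}|\le\sigma$ are instead answered by $b=0$, the expression in the outer parentheses increases by at most $k^{D+1}\sigma$.*

Take $D=\gamma=1$ and the simple certificate. Then $O(\epsilon^{-2}\log k)$ iterations of pairwise training, with $\delta$ a constant multiple of $\epsilon$, give error $(2-2/k)\,err(h)+\epsilon$. The proof is in Appendix 1.

For larger $D$, the simple certificate gives the factor $1+1/D$. The next theorem, proved in Appendix 2, improves this quadratically. Let

$$\lambda_D=1\big/\big\lfloor(D+2)^2/4\big\rfloor,\qquad \rho_D=1/(1-\lambda_D)\le1+4/D^2 .$$

**Theorem 2** *For all $k$ and $D\ge1$, there is a $(\lambda_D,\,16\cdot10^D)$-certificate of order $D$. Hence (7) holds with the factor $\rho_D$.*

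### 3.2 Lower Bounds

A *black-box booster* sees instances only as names in a finite set $\mathcal X$, while the base learner sees their features. The booster draws examples, submits arbitrary weights $w:\mathcal X\times\mathcal Y\to[-1,1]$, evaluates the returned classifiers anywhere, and outputs any classifier. It may be randomized, and its computation is unrestricted. Its numbers of examples and calls may depend on every parameter except $|\mathcal X|$. The learner must be accurate whenever $\mathbb E|w|\ge\sigma$, where the booster chooses $\sigma>0$, again independently of $|\mathcal X|$.

**Theorem 3** *Fix $k$, $D$, $\delta>0$, $\epsilon>0$ and a black-box booster. There are a distribution, a reference classifier $h$, and a $\delta$-accurate learner for all depth-$D$ decision trees over the pairwise comparisons of $h$, such that*

$$err(h)\le1-\lambda_D+\epsilon,$$

*while the booster's expected error is at least $1-1/k-\epsilon$.*

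No black-box booster therefore achieves a factor below $(1-1/k)\rho_D$. This matches LayerBoost for every $k$ when $D=1$, and for every $D$ as $k\to\infty$. The proof is in Appendix 3.

## 4 Linear Classifiers

In this section the scores are affine functions of the features, and $\mathrm{opt}$ is the infimum of $err(h)$ over all such classifiers. Every comparison is a halfspace, which may be open, closed or constant. The three theorems below are proved in Appendices 4–6.

### 4.1 Case (I): Real Features

**Theorem 4** *With an $(\epsilon/16)$-accurate halfspace learner, LayerBoost reaches error $(2-2/k)\,\mathrm{opt}+\epsilon$ in $O(k^2\epsilon^{-2}\log k)$ calls. For features in $\mathbb R^k$, no black-box booster achieves a smaller factor with arbitrarily small additive error, however small the accuracy parameter $\delta>0$ is.*

The lower bound uses feature vectors whose lengths range over many scales. The next result shows that the barrier disappears for Boolean features.

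### 4.2 Case (II): Boolean Features

**Theorem 5** *Let the features lie in $\{0,1\}^n$, with $n\ge2$, and let $0<\zeta\le1/8$.*

*(a) With a $\delta$-accurate halfspace learner, where $\delta=\epsilon\,n^{-O(1/\sqrt\zeta)}$, LayerBoost reaches error $(1+\zeta)\,\mathrm{opt}+\epsilon$ in $(nk)^{O(1/\sqrt\zeta)}/\epsilon^2$ calls.*

*(b) Fix $\zeta$, and let $N=\lfloor(2\zeta)^{-1/2}\rfloor$ and $k=2N^2$. For large $n$, no black-box booster guarantees error $(1+\zeta)\,\mathrm{opt}+\zeta^2$ if $\delta\ge n^{4-N}$.*

For each fixed $\zeta$, polynomially many calls to a binary linear learner thus suffice, with an exponent that does not depend on the number of classes.

### 4.3 Case (III): Gaussian Features

With the simple certificate, LayerBoost needs only accuracy $\Theta(\epsilon)$ on each binary problem. Because its weights are bounded, every problem that matters has density at most $k^{O(D)}/\epsilon$ relative to the input distribution. For Gaussian inputs we can build a learner for such problems.

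**Theorem 6** *Let $k\ge3$, let $x$ be standard Gaussian in $\mathbb R^d$, and let the labels be arbitrary. There is an algorithm that, with probability at least $0.9$, outputs a classifier with error at most $\mathrm{opt}+\epsilon$. Its number of examples and of arithmetic operations is*

$$d^{\,\mathrm{poly}(1/\epsilon)}\cdot\exp\!\big((\log k)^{\mathrm{poly}(1/\epsilon)}\big).$$

The theorem assumes no margin and no balance among the classes.

## 5 Conclusion

We have determined how much accuracy is lost when a noisy multi-class problem is solved through a black-box learner for class comparisons. The factor is $2-2/k$ for single comparisons, and it approaches one quadratically as comparisons are combined. The same reduction lowers the dependence on $k$ in agnostic Gaussian linear classification from exponential to quasi-polynomial. Our results are theoretical, and the learned classifiers are not themselves linear. We leave open whether the running time in Theorem 6 can be made polynomial in $k$.

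## Appendix 1 Proof of Theorem 1

Let $Z_t=g_t(y,x)-\sum_u\mu_t(u|x)g_t(u,x)$. By (5), $Z_t=\sum_{u,S}w_{u,S}b_{u,S}$. Hence (1) and (6) give

$$\mathbb E Z_t\ge\gamma\big((1-\lambda)\,err(H_t)-err(h)\big)-2(B+1)\delta. \tag{8}$$

We bound $\sum_tZ_t$ by the usual argument for exponential weights (Freund and Schapire 1997). Since $|g_t|\le B+1$, Hoeffding's lemma gives, for every $(x,y)$,

$$\ln\mu_{t+1}(y|x)-\ln\mu_t(y|x)\ge\alpha Z_t-\alpha^2(B+1)^2/2 .$$

The left sides sum to at most $\ln k$. Thus $\frac1T\sum_tZ_t\le(B+1)\sqrt{2\ln k/T}$. Taking expectations and using (8) proves (7).

A problem answered by zero has $\mathbb E[wb]=0\ge\gamma\,\mathbb E[wc]-\gamma\sigma$. Such problems lower the right side of (8) by at most $\gamma k^{D+1}\sigma$ in total. □

## Appendix 2 Proof of Theorem 2

For $m\le D+1$, take $q_m=e_{m-1}=[R=0]$. Now let $m\ge D+2$. Write $D=2(n-1)+\iota$ with $\iota\in\{0,1\}$, so that $1/\lambda_D=n(n+\iota)$. Put $N=m-1-\iota$, and note that $N\ge n$.

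We use the Hahn polynomials with parameters $(0,\iota,N)$ (Koekoek et al. 2010, Sect. 9.5):

$$Q_j(R)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+\iota+i}{i}\binom Ri\Big/\binom Ni .$$

They satisfy $Q_j(0)=1$. They are orthogonal on $\{0,\dots,N\}$ for the weight $e_\iota$, with squared norms

$$\omega_j=\frac{(m+j)!\,(N-j)!}{(2j+\iota+1)\,N!\,(m-1)!}.$$

Let $p_j=\prod_{i=0}^{j-1}\frac{N-i}{m+i}$. Then $1/\omega_j=p_j-p_{j+1}$. Define

$$Q=\frac1{1-p_n}\sum_{j<n}\frac{Q_j}{\omega_j},\qquad q_m=e_\iota Q^2 .$$

Here $Q$ is a convex combination of the $Q_j$. So $q_m$ is nonnegative on $\{0,\dots,m-1\}$, equals one at zero, and has degree at most $D$. In particular, it is a combination of $e_0,\dots,e_D$.

By orthogonality, and because $e_1(m-1)=0$, we have $\sum_Rq_m(R)=1/(1-p_n)$. Furthermore,

$$\frac1{p_n}=\prod_{i<n}\Big(1+\frac{2i+\iota+1}{N-i}\Big)\ge1+\frac{n(n+\iota)}{m-1}.$$

Hence $\sum_Rq_m(R)=1+1/(p_n^{-1}-1)\le1+\lambda_D(m-1)$.

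It remains to bound the coefficients. Let $\|\cdot\|$ be the sum of absolute coefficients in the basis $e_0,\dots,e_{m-1}$. The product $e_ie_j$ is the probability that $u$ is above two independent random sets of sizes $i$ and $j$. Conditioning on the size of their union writes it as a convex combination of basis functions. Thus the norm is submultiplicative.

Inclusion–exclusion gives $\big\|\binom Ri/\binom{m-1}i\big\|\le2^i$. Also $\binom{m-1}i\le2\binom Ni$ for $i<n$. Therefore, for $j<n$,

$$\|Q_j\|\le\sum_i\binom ji2^{j+1+i}\,2^{i+1}=4\cdot10^j ,$$

and $\|q_m\|\le16\cdot10^{2(n-1)}\le16\cdot10^D$. □

## Appendix 3 Proof of Theorem 3

All three lower bounds use the following lemma.

**Lemma 1** *Let $(z,y)$ be random, with $y$ uniform on $\mathcal Y$. Let $\mathcal C$ be a class of $\{0,1\}$-valued functions of $z$ with finite VC dimension. Suppose that*

$$\big|\mathbb E[c(z)\mid y=u]-\mathbb E[c(z)\mid y=v]\big|\le\delta/2\qquad\text{for all }c\in\mathcal C\text{ and }u,v\in\mathcal Y .$$

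*Fix a classifier $h$, a black-box booster and $\epsilon>0$. There are a learning problem and a $\delta$-accurate learner for $\mathcal C$ such that $err(h)\le\Pr(h(z)\ne y)+\epsilon$ and the booster's expected error is at least $1-1/k-\epsilon$.*

*Proof* Let $x$ be uniform on $M$ names. Give the names independent features $z(x)$ distributed as $z$, and draw labels from the conditional law of $y$ given $z(x)$. Let a bar denote the uniform average over $\mathcal X\times\mathcal Y$.

Answer each call $w$ by the constant $b=[\overline w>0]$. The booster's run is then determined by its coins and its examples. Condition on these. The names it has sampled have mass $o(1)$ as $M\to\infty$, and the features of the other names remain independent with their original law. By VC uniform convergence for independent bounded summands, with probability $1-o(1)$, every call and every $c\in\mathcal C$ satisfy

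$$\mathbb E[wc]=\frac1{kM}\sum_{x,u}w(x,u)\,\mathbb E[c(z)\mid y=u]+o(1)\le\max(\overline w,0)+\frac\delta2\,\overline{|w|}+o(1).$$

Likewise $\mathbb E[wb]=\max(\overline w,0)+o(1)$ and $\mathbb E|w|=\overline{|w|}+o(1)$. So the constant is a valid answer whenever $\mathbb E|w|\ge\sigma$. Let the learner return it when it is valid, and any valid answer otherwise. This changes the run with probability $o(1)$.

By the same concentration, the booster's error tends in probability to $1-1/k$, and that of $h$ tends to $\Pr(h(z)\neq y)$. For large $M$, some assignment of features has both required properties. □

To prove Theorem 3, we use two classical quadrature rules for the uniform distribution on $[0,1]$, both with positive weights (Davis and Rabinowitz 1984).

- The $n$-point Radau rule is exact to degree $2n-2$ and has weight $1/n^2$ at zero.
- The $(n+1)$-point Lobatto rule is exact to degree $2n-1$ and has weight $1/(n^2+n)$ at zero.

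Hence there is a random variable $U\in[0,1]$ whose first $D$ moments are those of the uniform distribution, with $\Pr(U=0)=\lambda_D$.

Choose $y$ uniformly. Set $z_y=U$, let the other $z_u$ be independent and uniform, and take $s_u=-z_u$. Then $h(z)=y$ with probability at least $\lambda_D$.

A leaf of a depth-$D$ tree is specified by at most $D$ comparisons. View them as the edges of a graph on $\mathcal Y$. The component containing $y$ has at most $D$ other vertices, and distinct components involve independent variables. Given $z_y=t$, the probability of reaching the leaf is therefore a polynomial in $t$ of degree at most $D$. Its expectation is unchanged when $U$ is replaced by a uniform variable, so it does not depend on $y$. Lemma 1 applies. □

## Appendix 4 Proof of Theorem 4

The upper bound is Theorem 1 with $D=\gamma=B=1$.

The lower bound is in the spirit of Zaitsev's (1994) example of distant distributions with close projections. Let $g$ be standard Gaussian in $\mathbb R^k$ and let $y=\arg\max_ug_u$. Set $z=\pm e^\tau g$, where the sign is uniform, $\tau$ is uniform on $[0,J]$, and both are independent of each other and of $g$. The classifier $\arg\max_uz_u$ has error $1/2$.

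Consider a halfspace $[a\cdot z\ge\theta]$ with $\|a\|=1$. For $\theta=0$, its probability given $y$ is $1/2$. For $\theta>0$, this probability is

$$\tfrac12\Pr\big(\tau\ge\ln\theta-\ln|a\cdot g|\ \big|\ y\big).$$

It differs from $\frac12\Pr(\tau\ge\ln\theta)$ by at most $k\,\mathbb E\big|\ln|a\cdot g|\big|/(2J)=O(k/J)$. Negative thresholds follow by complementation. For large $J$, Lemma 1 applies and gives the factor $(1-1/k)/(1/2)$. □

## Appendix 5 Proof of Theorem 5

We need a decomposition due to Hansen and Podolskii (2010), and include its short proof. Call a subset of the cube *exact* if it is the solution set of one affine equation with integer coefficients. Intersections of exact sets are exact, since equations can be combined using large multipliers.

**Lemma 2** *Every halfspace of $\{0,1\}^n$ is a disjoint union of at most $A=O(n^3\log n)$ exact sets.*

*Proof* Write the halfspace as $\sum_{i=0}^na_ix_i\ge0$, with $x_0=1$ and integers $|a_i|\le2^I$, where $I=O(n\log n)$ (Muroga 1971). Let $l_t=\sum_i\lfloor a_i/2^t\rfloor x_i$. Then

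$$2l_{t+1}\le l_t\le2l_{t+1}+n+1 .$$

Consequently, $\{l_0\ge0\}$ is the disjoint union of $\{l_I\ge0\}$ and the sets $\{l_t\ge0>l_{t+1}\}$ for $t<I$. On the first set, $l_I$ takes $O(n)$ values. On each of the others, the pair $(l_t,l_{t+1})$ takes $O(n^2)$ values. □

**Part (a).** Take $D=\lceil2/\sqrt\zeta\rceil$, so that $\rho_D\le1+\zeta$. By Lemma 2, each $c_{u,S}$ is a sum of at most $A^D$ indicators of exact sets. Such an indicator is $[l\ge0]-[l\ge1]$, which is an average of two $\pm1$-valued halfspaces. The largest correlation of $w$ with a $\pm1$-valued halfspace is nonnegative, and hence is at least $A^{-D}\,\mathbb E[wc_{u,S}]$.

If the learner returns $b$, then $2b-1$ therefore satisfies (1) with $\gamma=A^{-D}$ and with $2\delta$ in place of $\delta$. Theorems 1 and 2 finish the proof.

**Part (b).** We first hide the label from small sets of bits. We then encode the bits so as to hide it from halfspaces, following the general plan of the pattern matrix method (Sherstov 2011).

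For $0\le j<N$, let

$$r_j=\sin^2\frac{(2j+1)\pi}{2N},\qquad r'_j=\sin^2\frac{j\pi}{N}.$$

The identity $\sum_j\csc^2(\theta+j\pi/N)=N^2\csc^2(N\theta)$ gives $\sum_j1/r_j=N^2$. For a polynomial $P$ of degree less than $N$, the function $P(\sin^2(\theta/2))$ is a trigonometric polynomial of degree less than $N$. All its averages over $N$ equally spaced angles coincide, so

$$\sum_jP(r_j)=\sum_jP(r'_j). \tag{9}$$

Choose $y$ uniformly, and choose $j$ with probability $1/(N^2r_j)$. Draw a bit $\xi_y$ with mean $r_j$. Draw the other $k-1$ bits independently, with mean $r_j$ if $\xi_y=0$ and with mean $r'_j$ if $\xi_y=1$.

Each $j$ occurs together with $\xi_y=1$ with probability exactly $1/N^2$. By (9), any $N-1$ bits thus have the same law as if the mean $r_j$ had been used throughout. That law does not depend on $y$. On the other hand, $r'_0=0$. So, with probability at least $1/N^2=2/k$, the only nonzero bit is $\xi_y$.

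Let $J=2^{\lfloor n/(2k)\rfloor}$. Independently encode each $\xi_u$ by distinct integers $a_u,b_u\in\{0,\dots,J-1\}$, drawn with probability proportional to $1/|a_u-b_u|$ subject to $[a_u>b_u]=\xi_u$. The normalizing sum is $Z\ge J(\ln J-1)$. The feature vector $z$ consists of their binary digits, padded with zeros. The linear scores $s_u=a_u-b_u$ have error at most $1-2/k$.

Consider a character $\chi(z)=e^{i\omega\cdot z}$ with $\omega\in\mathbb R^n$. On each block it factors as $\phi(a_u)\psi(b_u)$, with $|\phi|=|\psi|=1$. Hilbert's inequality gives

$$\Big|\sum_{a\ne b}\frac{\phi(a)\psi(b)}{a-b}\Big|\le\pi J .$$

This is the standard bound for the greater-than function; see (Srinivasan and Yehudayoff 2023). Given $\xi_u$, the mean of the factor for block $u$ is thus $\alpha_u+\xi_u\Delta_u$, where $|\alpha_u|\le1$ and $|\Delta_u|\le\pi J/Z=O(k/n)$.

Expand the product of these means over the blocks. Terms involving fewer than $N$ bits have expectations independent of $y$. For fixed $k$ and $N$, it follows that $\mathbb E[\chi\mid y]$ varies with $y$ by $O(n^{-N})$.

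The same bound holds for exact sets, because $[l=0]=\int_0^1e^{2\pi itl}\,dt$ for integer $l$. By Lemma 2, the conditional probability of any halfspace varies by $O(n^{3-N}\log n)$, which is at most $\delta/2$ for large $n$. Lemma 1 applies. Since $\zeta\le1/k$,

$$(1+\zeta)(1-2/k)+\zeta^2\le1-1/k-1/k^2 ,$$

so the booster fails to meet the stated guarantee. □

## Appendix 6 Proof of Theorem 6

Write $\mathcal N$ for the standard Gaussian measure and $\|\cdot\|_p$ for its norms. We use three known facts.

- **(F1)** For every intersection $f$ of $D$ halfspaces, there are polynomials $P^-\le f\le P^+$ of degree at most $r=\mathrm{poly}(D/\delta)$ with $\|P^+-P^-\|_1\le\delta$ (Gopalan et al. 2010; see also Klivans et al. 2024).
- **(F2)** A polynomial of degree at most $r$ satisfies $\|P\|_2\le e^r\|P\|_1$, and $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for $p\ge2$ (O'Donnell 2014).
- **(F3)** Let $f$ be $\{0,1\}$-valued, and suppose that the span of $M$ given functions contains $g$ with $\mathbb E|f-g|\le\theta$. Then $L_1$ regression followed by thresholding achieves error $err(f)+\theta+\delta$. Its cost is polynomial in $M$, $1/\delta$ and the logarithm of the inverse failure probability (Kalai et al. 2008).

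**Lemma 3** *Consider a binary problem on $\mathbb R^d$ whose input distribution $\pi$ has density at most $K$ relative to $\mathcal N$. Let $r\ge D/\delta$ be as in (F1), and let $\ell=\ln K$ exceed a suitable fixed polynomial in $r$. At cost $d^{O(r)}\exp(\ell^{O(r)})$, with probability at least $1-1/K$, one can find a classifier whose error is within $8\delta$ of the best intersection of $D$ halfspaces.*

*Proof* We repeatedly find the directions in which the moments are not Gaussian, and condition on them. Extracting directions from moment tensors is standard; see, for example, (Diakonikolas et al. 2025). Bounding the number of conditioning steps by entropy follows the idea of (Raghavendra and Tan 2012).

By the assumption on $\ell$, we may take $\ell\ge\max(15,D,1/\delta)$, and every quantity $\ell^{O(r)}$ below is at most $K$. Set

$$\eta=\ell^{-2r},\qquad v=\lceil4r\ell^{6r}\rceil,\qquad I=\lceil2\ell^{10r+1}/\delta\rceil .$$

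*Step 1: finding directions.* Let $\nu$ have density at most $K^2$ relative to a standard Gaussian. By (F2) with $p=2\ell$, every polynomial $P$ of degree at most $r$ satisfies

$$(\mathbb E_\nu P^2)^{1/2}\le K^{2/p}\|P\|_p\le\ell^r\|P\|_2. \tag{10}$$

For a subspace $V$, let $\Delta(V)$ be the largest value of $|\mathbb E_\nu P-\mathbb E_{\mathcal N}P|$ over such polynomials that have $\|P\|_2\le1$ and depend only on the projection $\Pi_V$. Let $M_j$ be the mean under $\nu$ of the normalized Hermite tensor of order $j$. Then

$$\Delta(V)^2=\sum_{j=1}^r\|\Pi_V^{\otimes j}M_j\|_F^2 ,$$

and (10) gives $\|M_j\|_F\le\ell^r$.

Take estimates of the $M_j$ with Frobenius error at most $\eta$, and flatten each along its first index. Let $V$ be spanned by their left singular vectors with singular value above $\eta$. Then $\dim V\le v$. Projecting the first index of $M_j$ onto $V^\perp$ leaves a matrix of operator norm at most $2\eta$, and by symmetry the same holds for every index.

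Let $W$ be any subspace of dimension at most $D$. Inserting $\Pi_V$ into the $j$ indices, one at a time, changes each coordinate of $M_j$ in an orthonormal product basis of $W^{\otimes j}$ by at most $2j\eta$. Hence

$$\Delta(W)\le\Delta(V)+2r^2\eta D^{r/2}\le\Delta(V)+e^{-r}/2. \tag{11}$$

*Step 2: building a tree.* A cell $C$ consists of the points whose projection on a subspace $U$ lies in a given cube of side $K^{-3}$. The root is $\mathbb R^d$, with $U=\{0\}$. Let $\nu_C$ be the law of $z=\Pi_{U^\perp}x$ under $\pi$ conditioned on $C$. Under $\mathcal N$ conditioned on $C$, this vector is standard Gaussian.

At each of $I$ levels, draw fresh examples and apply Step 1 to every retained cell. Take $V=\{0\}$ if the cell has no examples or the computed dimension exceeds $v$. Split the cell by a grid of side $K^{-3}$ in $V$, and give its children the subspace $U\oplus V$. Retain the children whose new cube meets $[-K,K]^{\dim V}$.

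The number of retained cells is at most $J=(I+1)(2K^4+2)^{vI}=\exp(\ell^{O(r)})$. The discarded cells have $\pi$-mass at most $2KIv\,e^{-K^2/2}\le\delta$.

Call a retained cell *regular* if $\pi(C)\ge\max(\delta/J,\ \mathcal N(C)/K)$. The irregular cells cover mass at most $\delta+(I+1)/K\le2\delta$. In a regular cell, $\nu_C$ has density at most $K^2$. By (10) and Chebyshev's inequality, $\mathrm{poly}(J,K,(d+1)^r)$ examples make all the estimates in regular cells accurate, except with probability $1/(2K)$. Assume that they are accurate.

Call a regular cell that was split *finished* if $\Delta(V)\le e^{-r}/2$, and *unfinished* otherwise. The algorithm does not need to recognize these types.

*Step 3: most points reach a finished cell.* In an unfinished cell, some polynomial $P$ on $V$ with $\|P\|_2\le1$ has means under $\nu_C$ and $\mathcal N$ that differ by more than $e^{-r}/2$. Let $\tilde P$ be $P$ evaluated after rounding to the grid.

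Taylor's formula and the bound $\mathbb E_{\mathcal N}\|\nabla^iP\|_F^2\le r^i$ give

$$\|P-\tilde P\|_2\le\exp(K^{-3}\sqrt{rv})-1\le K^{-2}.$$

Under $\nu_C$, the corresponding norm is at most $1/K$. Thus the two means of $\tilde P$ differ by at least $e^{-r}/4$, and both of its second moments are at most $4\ell^{2r}$.

By Cauchy–Schwarz, the two conditional distributions on the children have $L_1$ distance at least $e^{-2r}/(128\ell^{2r})\ge\ell^{-5r}$. By Pinsker's inequality, their relative entropy is at least $\ell^{-10r}/2$.

By the chain rule, the relative entropies of all the splits, weighted by $\pi(C)$, sum to at most $\mathrm{KL}(\pi\|\mathcal N)\le\ell$. A random point therefore meets at most $2\ell^{10r+1}$ unfinished cells in expectation. It meets $I$ of them with probability at most $\delta$. Together with Step 2, this shows that all but $4\delta$ of the mass reaches a finished cell.

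*Step 4: regression.* Let $f$ be an intersection of $D$ halfspaces. Consider the finished cells that have no finished ancestor; they are disjoint. In each such cell, fix the $U$-coordinates at a corner of its cube. This turns $f$ into an intersection $f_C$ of at most $D$ halfspaces in $z$, or a constant.

This replacement affects only points within distance $K^{-3}\sqrt{vI}$ of one of the $D$ hyperplanes of $f$. Their total $\pi$-mass is at most $DK^{-2}\sqrt{vI}\le\delta$.

The function $f_C$ depends on a subspace $W$ of dimension at most $D$. Apply (F1) within $W$. By (11) and (F2),

$$\mathbb E_{\nu_C}|f_C-P_C^+|\le\mathbb E_{\nu_C}(P_C^+-P_C^-)\le\delta+\Delta(W)\,e^r\delta\le2\delta .$$

Hence $g=\sum_C[x\in C]\,P_C^+$ satisfies $\mathbb E_\pi|f-g|\le7\delta$. It lies in the span of the products of a retained cell's indicator with a monomial of degree at most $r$. There are at most $J(d+1)^r$ such products, and (F3) completes the proof. □

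To prove Theorem 6, run LayerBoost with the simple certificate and

$$D=\lceil4/\epsilon\rceil,\qquad T=\lceil2\cdot10^4\,\epsilon^{-2}\ln k\rceil,\qquad \sigma=\frac{\epsilon}{100\,k^{D+1}} .$$

Estimate each $\mathbb E|w_{u,S}|$ to within $\sigma/4$, and answer by zero if the estimate is below $3\sigma/4$. Every remaining problem has $\mathbb E|w|\ge\sigma/2$ and $|w|\le2$. It can be sampled by rejection, and its input density is at most $4/\sigma$ relative to $\mathcal N$.

Solve these problems by Lemma 3, to accuracy $\epsilon/100$. We can choose $K$ with $\ln K=\mathrm{poly}(1/\epsilon)\log k$ so that $K\ge4/\sigma$, the lemma applies, and all the calls succeed together with probability at least $0.99$. Theorem 1 then bounds the average error by

$$(1+\epsilon/4)(\mathrm{opt}+0.07\epsilon)\le\mathrm{opt}+\epsilon/2 .$$

Validation selects an $H_t$ with error at most $\mathrm{opt}+\epsilon$. The weight estimates and the validation need $\mathrm{poly}(K)$ examples to succeed with probability $0.99$. Since $r=\mathrm{poly}(1/\epsilon)$, the total cost is as stated. □
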